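# On the Implicit Loss of Block Coordinate Descent for Model Compression: Growth Law, Limit Problem, and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** NN-BCD (Li et al., 2023) trains a compressed neural network by block coordinate descent on a penalized objective. When compression rules out an exact fit, which loss does the returned network minimize? For unregularized low-rank linear networks with $N$ layers, we show that it is in general not the loss given to the algorithm. Once the objective is small enough, the iterates diverge while the compressed map stays bounded. Along a set of iterations of density one, this map approaches the critical points of a weighted Schatten-$2/N$ quasi-norm of the **residual matrix**. This implicit loss is the same for every strongly convex training loss minimized at the labels. It also gives the exact constant in the $k^{-(N-1)/N}$ decay of the objective. The proof rests on a monotonicity formula for the discrete algorithm, valid for all hyperparameters. The formula also covers ReLU networks with one hidden layer whose input weights are pruned or in tensor train format, and there it yields a limit problem from which the training loss is absent.

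## 1 Introduction

Low-rank approximation and weight pruning reduce the size of a neural network by restricting its weight matrices. Li et al. (2023) treat both with one algorithm, NN-BCD. The activations and the compressed weights become separate variables, quadratic penalties tie them together, and the variables are minimized one block at a time. The output is the network formed by the compressed weights.

Such methods go back to Carreira-Perpiñán and Wang (2014). Their guarantees are mainly of two kinds. (1) Convergence to a critical point of the penalized objective: Zeng et al. (2019) assume coercivity or a convergent subsequence, and Li et al. (2023) assume coercivity. (2) Convergence to an exact fit: Akiyama (2025) proves this for a gradient-based variant with linearly independent inputs.

**Research Gaps.** The experiments of Li et al. use ReLU activations and no regularizers, so their objective is not coercive. A heavily compressed network also cannot fit generic data. Neither kind of guarantee then applies, and it is unknown how the algorithm distributes the unavoidable error. The closest results concern predictive coding, which has a similar objective. Kinghorn et al. (2022) observed that the weights of all layers but the first grow during training. Innocenti et al. (2024) showed that, in linear networks, minimizing over the activations leaves a squared loss with a weight-dependent rescaling. Neither work identifies the network to which the growing weights lead.

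We study networks in which the first layer is compressed and possibly nonlinear, and the later layers are linear. Our **main contributions** are the following.

- We prove a monotonicity formula for NN-BCD that needs no coercivity. It gives exact asymptotics for the objective and the weights (Theorem 5).
- For low-rank linear networks of any depth, we identify the implicit loss as a weighted Schatten-$2/N$ quasi-norm of the residual (Theorem 7).
- For ReLU networks with one hidden layer, we derive a limit problem that does not involve the training loss, and we relate it to the nuclear norm of the residual (Theorem 8).
- We show that, for whitened inputs and almost all labels, NN-BCD can start at the best compressed network and abandon it (Section 4).

Section 2 collects notation and background. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs for Section 3 are in the appendices.

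## 2 Notation and Research Background

### 2.1 Notations

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, $\odot$ for the entrywise product, and $s_{\min}(M)=\min_{\|u\|=1}\|M^\top u\|$. A matrix $\Omega$ is *normal* to a set $\mathcal C$ at $C$ if $\langle\Omega,C'-C\rangle\le o(\|C'-C\|)$ for $C'\in\mathcal C$. A set $\mathcal I\subset\mathbb N$ has *density one* if $|\mathcal I\cap[1,k]|/k\to1$.

The letter $K$ denotes positive constants that may change from line to line. In Lemmas 1–4, these and the constants in $\mathcal O(\cdot)$ depend only on the problem data and the hyperparameters.

### 2.2 Schatten Quasi-Norms and Implicit Bias

Let $\phi(R)=\operatorname{tr}[(RR^\top)^{1/N}]$, the Schatten-$2/N$ quasi-norm raised to the power $2/N$. For $N=2$ it is $\|R\|_*$. We use Hölder's inequality for singular values (see Horn and Johnson, 1991, Section 3.3):
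$$\phi(G_N\cdots G_1)^N\le\prod_{i=1}^N\|G_i\|^2.\tag{1}$$

This quasi-norm is known as the *regularizer* that weight decay induces on a deep linear map (Dai et al., 2021). Here it will appear as a *loss*. The nuclear norm of the residual is the loss of the multivariate square-root lasso (van de Geer and Stucky, 2016; Molstad, 2022), where it is chosen deliberately to adapt to correlated noise.

We borrow three ideas. The description of a diverging trajectory by a constrained limit problem follows Lyu and Li (2020). Our identities between adjacent layers are analogues of the balancedness laws of gradient flow (Arora et al., 2018; Du et al., 2018). Our Lyapunov function is modeled on the self-similar energy of Giga and Kohn (1985).

## 3 Methodology

### 3.1 Problem Formulation

Let $N\ge2$, $X\in\mathbb R^{n_0\times n}$ and $Y\in\mathbb R^{n_N\times n}$. The hidden widths $n_1,\dots,n_{N-1}$ are at least $n_N$. The first activation is $\sigma_1(u)=\sigma(u)=\max\{u,au\}$ with $a\in[0,1]$, and $\sigma_i=\mathrm{Id}$ for $i\ge2$.

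We write $C_i$ for the matrices $W_i^{MC}$ of Li et al. A point is *feasible* if $C_1\in\mathcal C$, where $\mathcal C$ is a nonempty closed cone, not necessarily convex. Upper bounds on the rank, the tensor train ranks or the number of nonzero entries all define such cones. The matrices $C_2,\dots,C_N$ are unconstrained.

With $V_0=X$ and $\mathcal P=(V_i,U_i,W_i,C_i)_{i=1}^N$, the objective is
$$\mathcal L(\mathcal P)=\mathcal R(V_N)+\sum_{i=1}^N\Big[\frac\gamma2\|V_i-\sigma_i(U_i)\|^2+\frac\rho2\|U_i-W_iV_{i-1}\|^2+\frac\tau2\|W_i-C_i\|^2\Big],$$
where $\gamma,\rho,\tau>0$. The loss $\mathcal R$ is any differentiable, strongly convex function with $\min\mathcal R=\mathcal R(Y)=0$. Squared loss with arbitrary positive weights on samples and outputs is an example. We denote the bracket with $i=1$ by $E$.

**Assumption (Lossy compression).** No nonzero combination of the outputs can be fitted arbitrarily well:
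$$\delta:=\inf\big\{\|u^\top Y-b^\top\sigma(CX)\|:\ \|u\|=1,\ b\in\mathbb R^{n_1},\ C\in\mathcal C\big\}>0.$$

This assumption is in force throughout.

**Remark.** If $\mathcal C$ is semialgebraic and $n\ge\dim\mathcal C+n_1+n_N$, the assumption holds for almost every $Y$. Indeed, the closure of $\{b^\top\sigma(CX)\}$ is semialgebraic of dimension at most $\dim\mathcal C+n_1$. The exceptional $Y$ therefore form a set of dimension at most $(n_N-1)(n+1)+\dim\mathcal C+n_1<n_Nn$.

### 3.2 Neural Network BCD Algorithm

Iteration $k$ runs through $i=N,\dots,1$ and minimizes $\mathcal L$ exactly over $V_i$, $U_i$, $W_i$ and $C_i$, in this order. The subproblems for $V_N$, for $U_i$ with $i<N$, and for each $C_i$ carry a proximal term $\frac\alpha2\|x-x^{k-1}\|^2$ with $\alpha>0$. The starting point is feasible, and ties are broken arbitrarily.

Unmarked quantities refer to iteration $k$, a superscript $-$ refers to iteration $k-1$, and $\Delta x=x-x^-$. Put $\mu=\alpha+\tau$ and
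$$S_i=\sigma_i(U_i),\quad Z_i=W_iV_{i-1},\quad A_i=\rho(U_i-Z_i),\quad B_i=\gamma(V_i-S_i),\quad H_i=W_i\Delta V_{i-1}.$$
The updates satisfy the following conditions.

**Optimization over $V_i$:**
$$\nabla\mathcal R(V_N)+B_N+\gamma\Delta U_N+\alpha\Delta V_N=0,\qquad B_i+\gamma\Delta S_i=W_{i+1}^\top A_{i+1}\quad(i<N).\tag{2}$$

**Optimization over $U_i$:**
$$\Sigma_i\odot B_i=A_i+\rho\Delta Z_i+\alpha\mathbf 1_{i<N}\Delta U_i.\tag{3}$$
The entries of $\Sigma_i$ are subgradients of $\sigma_i$ at the entries of $U_i$, so $\Sigma_i\odot U_i=S_i$. At a kink, the one-sided derivatives of the scalar subproblem enclose zero, so a suitable slope in $[a,1]$ exists.

**Optimization over $W_i$ and $C_i$:**
$$(A_i+\rho H_i)(V_{i-1}^-)^\top=\tau(W_i-C_i^-)=\mu\Delta C_i+\Omega_i.\tag{4}$$
Here $\Omega_i=\tau(W_i-C_i)-\alpha\Delta C_i$ vanishes for $i\ge2$, and $\Omega_1$ is normal to $\mathcal C$ at $C_1$. Since $\mathcal C$ is a cone, $\langle\Omega_1,C_1\rangle=0$.

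### 3.3 Convergence Analysis

We first need a descent inequality with the sharp constant for the upper weights $\theta=(C_2,\dots,C_N)$. Let $c_0=\frac12\min\{\alpha,\gamma,\tau\}$ and
$$d=c_0\Big(\|\Delta W_1\|^2+\|\Delta C_1\|^2+\sum_i\big(\|\Delta V_i\|^2+\|\Delta U_i\|^2\big)\Big)+\frac\rho2\sum_i\big(\|H_i\|^2+\|\Delta Z_i-H_i\|^2\big),$$
$$D=\mu\|\Delta\theta\|^2+d,\qquad \tilde{\mathcal L}=\mathcal L+\frac{\tau^2}{2\alpha}\sum_{i\ge2}\|W_i-C_i\|^2.$$
Note that $\mathcal L\le\tilde{\mathcal L}\le K\mathcal L$.

**Lemma 1 (Sufficient Decrease).** For $k\ge1$, we have $\Delta\mathcal L\le0$ and $\Delta\tilde{\mathcal L}\le-D$.

The next lemma expresses homogeneity. Define
$$e_i=\frac{\|A_i\|^2}{2\rho}+\frac{\|B_i\|^2}{2\gamma},\qquad h^{(0)}=\mu\|C_1\|^2,\qquad h^{(j)}=\gamma\|S_j\|^2+\rho\|Z_j\|^2+\alpha\|U_j\|^2\quad(j\ge1),$$
and $h=\sum_{i=2}^N\sum_{0\le j<i}h^{(j)}$. The triangle inequality gives $|\Delta\sqrt h|\le K\sqrt d$.

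**Lemma 2 (Scaling Identity).** For $k\ge1$ and $2\le i\le N$,
$$\langle A_i,Z_i\rangle=2E+2\sum_{1<j<i}e_j+\frac12\Delta\sum_{0\le j<i}h^{(j)}+\mathcal O\big(d+\sqrt{d\mathcal L}\big).\tag{5}$$
Moreover,
$$\mu\langle\Delta\theta,\theta\rangle=2(N-1)E+\frac12\Delta h+\rho\sum_{i\ge2}\langle H_i,Z_i\rangle+\mathcal O\big(\mathcal L-E+D+\sqrt{d\mathcal L}\big).\tag{6}$$

Lossy compression pushes almost all of the objective into the first layer. Let $M=W_N\cdots W_2$ and $w=\max\{1,\|W_2\|,\dots,\|W_N\|\}$.

**Lemma 3 (Concentration in the First Layer).** For $k\ge1$,
$$B_1=M^\top A_N+\mathcal O(w^{N-2}\sqrt d),\qquad \mathcal R(V_N)+e_N\le K(\|A_N\|^2+d).\tag{7}$$
There is $\varepsilon_1>0$ such that $w^{2N-4}\mathcal L\le\varepsilon_1$ implies $s_{\min}(M)^2\mathcal L\ge1/K$ and, if $k\ge1$,
$$\|A_N\|\le K(\mathcal L+\sqrt d),\qquad \tilde{\mathcal L}-E\le Kw^{2N-4}(\mathcal L^2+D).\tag{8}$$

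Now put $\nu=1/(2N)$ and $m=\mu\|\theta\|^2+h$. Given $t_0>0$, let $t_k=t_0+k$ and
$$\Psi_k=t_k^{1-2\nu}\tilde{\mathcal L}_k+\frac\nu2t_k^{-2\nu}m_k,\qquad \Gamma_k=\mu\Big\|\Delta\theta-\frac{\nu\theta}{t_{k-1}}\Big\|^2+d+\frac{\nu^2h}{t_{k-1}^2}.$$
The quantity $\Gamma_k$ measures the deviation from the self-similar growth $\theta\propto t^\nu$. The proof of the next lemma shows that $\Psi_k$ decreases up to a summable error.

**Lemma 4 (Monotonicity Formula).** There is $\varepsilon_2>0$ with the following property. If $\mathcal L_0\le\varepsilon_2$ and $\omega:=\Psi_0^{N-1}t_0^{-2\nu}\le\varepsilon_2$, then $\Psi_k$ converges to some $\Psi_\infty\in(0,(1+K\omega)\Psi_0]$, and $\sum_kk^{1-2\nu}\Gamma_k<\infty$.

The residual of the returned network is $R_k=Y-C_N\cdots C_2\,\sigma(C_1X)$. Put
$$\lambda_k=\Big(\frac{2Nk}{\alpha+\tau}\Big)^{1/(2N)},\qquad \kappa=\frac1\gamma+\frac1\rho+\frac{\|X\|_{\rm op}^2}\tau.$$

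**Theorem 5 (Growth Law).** There is $\varepsilon_0>0$, independent of the starting point, with the following property. Suppose that
$$\mathcal L(\mathcal P^k)\,(1+\|\mathcal P^k\|^2)^{N-2}\le\varepsilon_0\quad\text{for some }k.\tag{E}$$
Then there is $J^*>0$ such that
$$\mathcal L(\mathcal P^k)\sim\frac{J^*}2\Big(\frac{\alpha+\tau}{2Nk}\Big)^{1-1/N},\qquad \|\theta^k\|^2\sim(N-1)J^*\lambda_k^2,\qquad \limsup_k\phi(R_k)\le\kappa^{1/N}J^*.$$

Thus the objective tends to zero although $s_{\min}(R_k)\ge\delta$ for all $k$. For $N=2$, condition (E) is equivalent to $\mathcal L(\mathcal P^k)\to0$. At any depth, it can be ensured by a rescaling that leaves the initial function unchanged.

**Proposition 6 (Initialization).** Let $W_1^\circ\in\mathcal C$, and let $W_N^\circ\cdots W_2^\circ$ have rank $n_N$. Initialize $W_1=C_1=z^{1-N}W_1^\circ$ and $W_i=C_i=zW_i^\circ$ for $i\ge2$, and obtain $U_i,V_i$ by a forward pass. Then (E) holds for all sufficiently large $z$.

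### 3.4 The Implicit Loss

Consider first low-rank linear networks. Here $a=1$, $\mathcal C=\{\operatorname{rank}\le r\}$ with $r\ge1$, and $X$ has full row rank. Lossy compression then means that the ordinary least squares residual has full row rank. The returned map is $F_k=C_N\cdots C_1$. Define
$$Q=\Big(\frac1\gamma+\frac1\rho\Big)I+\frac1\tau X^\top X,\qquad T(F)=(Y-FX)Q^{-1}(Y-FX)^\top,$$
$$J(F)=\operatorname{tr}\big[T(F)^{1/N}\big]=\phi\big((Y-FX)Q^{-1/2}\big).$$
Since $T(F)\succ0$, the function $J$ is smooth. A matrix $F$ of rank at most $r$ is *critical* if it is a critical point of $J$ on the manifold of matrices of its own rank. Equivalently, $\nabla J(F)F^\top=0$ and $F^\top\nabla J(F)=0$.

**Theorem 7 (Implicit Loss of NN-BCD).** For low-rank linear networks, the following statements hold.

1. Under (E), the sequence $F_k$ is bounded. There is a set $\mathcal I$ of density one such that every accumulation point $F$ of $(F_k)_{k\in\mathcal I}$ is critical and has $J(F)=J^*$. Along $\mathcal I$, we also have $\lambda_k^{-2}W_NW_N^\top-T(F_k)^{1/N}\to0$.
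2. Under (E), $\limsup_kJ(F_k)=J^*$. If an accumulation point in part 1 is a strict local minimizer of $J$ on $\{\operatorname{rank}\le r\}$, then the whole sequence $F_k$ converges to it.
3. From a nonempty, relatively open set of feasible starting points, (E) holds and $J(F_k)\to\min_{\operatorname{rank}F\le r}J(F)$.

**Remark.** The function $J$ involves neither $\mathcal R$ nor $\alpha$. Reweighting samples or outputs may change which critical point is selected, but it does not change the candidates. Depth does change them. As $N\to\infty$, $N(J-n_N)\to\log\det T$. When $Q$ is a multiple of $I$, this is the likelihood criterion for reduced-rank regression with unknown noise covariance (Anderson, 1951).

For one hidden layer, every slope $a$ and every cone $\mathcal C$ are allowed. The limit problem is
$$\min\ \tfrac12\|W_2\|^2+E(V_1,U_1,W_1,C_1)\quad\text{subject to}\quad W_2V_1=Y,\quad C_1\in\mathcal C.\tag{9}$$
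Its first-order conditions, with a multiplier $\Xi$, subgradients $\Sigma_1$ and a normal $\Omega$, are
$$W_2V_1=Y,\quad W_2=\Xi V_1^\top,\quad B_1=W_2^\top\Xi,\quad A_1=\Sigma_1\odot B_1,\quad \tau(W_1-C_1)=A_1X^\top=\Omega.\tag{10}$$

**Theorem 8 (One Hidden Layer).** Let $N=2$.

1. Under (E), the rescaled iterates $\big(W_2/\lambda_k,\ \lambda_k(V_1,U_1,W_1,C_1)\big)$ satisfy (10) along a set of density one, with bounded multipliers and errors tending to zero. Along this set, the objective in (9) tends to $J^*$.
2. Let a compressed network have $n_2$ hidden units with zero incoming weights, and let $R^\circ$ be its residual. For every $\epsilon>0$, there is a nonempty, relatively open set of feasible starting points from which $\limsup_k\|R_k\|_*\le\sqrt{\gamma\kappa}\,\|R^\circ\|_*+\epsilon$.

The factor $\sqrt{\gamma\kappa}$ tends to $1$ as $\rho/\gamma$ and $\tau/\gamma$ tend to infinity.

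## 4 Examples

We compare $J$ with the squared loss for low-rank linear networks with $XX^\top=I$. Write $F_0=YX^\top$, $Y_\perp=Y-F_0X$ and $\kappa_0=1/\gamma+1/\rho$. Then
$$T(F)=\frac{Y_\perp Y_\perp^\top}{\kappa_0}+\frac{(F_0-F)(F_0-F)^\top}{\kappa},\qquad \nabla J(F)=-\frac2{N\kappa}T(F)^{1/N-1}(F_0-F).$$

### 4.1 The Best Compressed Network Is Abandoned

Let $r<n_N\le n_0$ and $n\ge n_0+n_N$. For almost every $Y$, compression is lossy and $F_0$ has $n_N$ distinct positive singular values. The unique least squares optimum is then $F_{LS}=\Pi F_0$, where $\Pi$ projects onto the $r$ leading left singular vectors of $F_0$.

If $F_{LS}$ is critical, then $\Pi\,T(F_{LS})^{1/N-1}(I-\Pi)=0$. Hence $\Pi$ commutes with $T(F_{LS})$, and so with $Y_\perp Y_\perp^\top$. For fixed $F_0$, this confines $Y_\perp$ to a proper algebraic subset. Therefore $F_{LS}$ is not critical for almost every $Y$.

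The critical set is closed. By Theorem 7, every run satisfying (E) keeps its squared loss a fixed amount above the optimum on a set of iterations of density one. By Proposition 6, this includes runs that start with $C_N\cdots C_1=F_{LS}$.

### 4.2 The Explained Variance Can Be Arbitrarily Suboptimal

Let $N=2$, $r=1$, $X=[I_2\ \ 0]$ and $Y=[\operatorname{diag}(f,1)\ \ \operatorname{diag}(g,1)]$, with $f>1$ and $g>0$. If $v$ is a unit vector in $\ker F$, then $(F_0-F)(F_0-F)^\top\succeq F_0vv^\top F_0^\top$, with equality only for $F=F_0(I-vv^\top)$. Minimizers of $J$ therefore have this form. With $p=v_2^2$, the identity $J^2=\operatorname{tr}T+2\sqrt{\det T}$ gives
$$J^2=\frac{g^2+1}{\kappa_0}+\frac{f^2(1-p)+p}\kappa+\frac{2g}{\kappa_0}\sqrt{1+\frac{\kappa_0}\kappa\Big(\frac{f^2(1-p)}{g^2}+p\Big)}.$$
For large $g$ this is strictly increasing in $p$, so the unique minimizer is $\operatorname{diag}(0,1)$. By Theorem 7, NN-BCD converges to it from a relatively open set of starting points. Compared with the zero map, it lowers $\|Y-FX\|^2$ by $1$, whereas $F_{LS}$ lowers it by $f^2$.

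## 5 Conclusion

Under lossy compression, the NN-BCD objective can vanish because the upper layers grow. The way they grow determines the returned network. In low-rank linear networks, this replaces the training loss by a Schatten-$2/N$ loss on the residual.

The results have three limits. They do not cover compression or nonlinearities beyond the first layer. Condition (E) is verified for rescaled initializations, but not for small random ones. Finally, criticality is proved along a set of density one, and convergence of the whole sequence needs the extra hypothesis in Theorem 7(2).

## Appendix A. Proof of Lemma 1

Each proximal update lowers $\mathcal L$ by at least its proximal term. The quadratic updates lower it by exactly the following amounts.

| Block | Decrease |
|---|---|
| $V_i$, $i<N$ | $\frac\gamma2\lVert\Delta V_i\rVert^2+\frac\rho2\lVert H_{i+1}\rVert^2$ |
| $U_N$ | $\frac{\gamma+\rho}2\lVert\Delta U_N\rVert^2$ |
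| $W_i$ | $\frac\rho2\lVert\Delta W_iV_{i-1}^-\rVert^2+\frac\tau2\lVert\Delta W_i\rVert^2$ |
| $C_i$, $i\ge2$ | $(\alpha+\frac\tau2)\lVert\Delta C_i\rVert^2$ |

Since $\Delta W_iV_{i-1}^-=\Delta Z_i-H_i$ and $H_1=0$,
$$-\Delta\mathcal L\ge d+\sum_{i\ge2}\Big[\frac\tau2\|\Delta W_i\|^2+\Big(\alpha+\frac\tau2\Big)\|\Delta C_i\|^2\Big].$$
For $i\ge2$, let $G=W_i-C_i$, so that $\Delta C_i=\frac\tau\alpha G$. We use the identity
$$\langle\Delta x,x\rangle=\tfrac12\Delta\|x\|^2+\tfrac12\|\Delta x\|^2.\tag{11}$$
It gives $\|\Delta W_i\|^2\ge\|\Delta C_i\|^2+2\langle\Delta C_i,\Delta G\rangle\ge\|\Delta C_i\|^2+\frac\tau\alpha\Delta\|G\|^2$. Substitution yields $-\Delta\tilde{\mathcal L}\ge D$. ∎

## Appendix B. Proof of Lemma 2

Let $q_i=\langle A_i,Z_i\rangle$. Pair (4) for $i=1$ with $W_1$, and use $\langle\Omega_1,C_1\rangle=0$:
$$q_1=\tau\|W_1-C_1\|^2+\mu\langle\Delta C_1,C_1\rangle+\tau\langle\Delta C_1,W_1-C_1\rangle.$$
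For $i<N$, pair (2) with $V_i=S_i+B_i/\gamma$ and (3) with $U_i=Z_i+A_i/\rho$. Eliminating $\langle B_i,S_i\rangle$ gives
$$q_{i+1}-q_i=2e_i+\gamma\langle\Delta S_i,S_i\rangle+\rho\langle\Delta Z_i,Z_i\rangle+\alpha\langle\Delta U_i,U_i\rangle+\langle\Delta S_i,B_i\rangle+\langle\Delta Z_i,A_i\rangle.$$
All increments here are $\mathcal O(\sqrt d)$, while $A_i$, $B_i$ and $W_1-C_1$ are $\mathcal O(\sqrt{\mathcal L})$. Summing and applying (11) proves (5).

For $i\ge2$, pair (4) with $W_i=C_i+\frac\alpha\tau\Delta C_i$:
$$\mu\langle\Delta C_i,C_i\rangle+\mathcal O(D)=\langle A_i+\rho H_i,Z_i-H_i\rangle=q_i+\rho\langle H_i,Z_i\rangle+\mathcal O\big(d+\sqrt{d\mathcal L}\big).$$
Summing over $i$ and inserting (5) proves (6). ∎

## Appendix C. Proof of Lemma 3

By (2) and (3), $A_i=B_i+\mathcal O(\sqrt d)$ for $i\ge2$, and $B_i=W_{i+1}^\top A_{i+1}+\mathcal O(\sqrt d)$ for $i<N$. Iterating gives the first part of (7), and also
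$$\|A_i\|+\|B_i\|\le Kw^{N-2}(\|A_N\|+\sqrt d)\qquad(i\ge2).\tag{12}$$
Further, $\nabla\mathcal R(V_N)=-A_N+\mathcal O(\sqrt d)$. Strong convexity gives $\mathcal R\le K\|\nabla\mathcal R\|^2$, and the second part of (7) follows.

Let $\Theta=V_1-\sigma(C_1X)$. Since $\sigma$ is 1-Lipschitz, the Cauchy–Schwarz inequality gives
$$\|\Theta\|\le\|V_1-S_1\|+\|U_1-W_1X\|+\|X\|_{\rm op}\|W_1-C_1\|\le\sqrt{2\kappa E}.\tag{13}$$
The matrices $Y-V_N$ and $V_i-W_iV_{i-1}$, $i\ge2$, are $\mathcal O(\sqrt{\mathcal L})$. Hence $Y-M\sigma(C_1X)=M\Theta+\mathcal O(w^{N-2}\sqrt{\mathcal L})$. For every unit vector $u$, lossy compression now yields
$$\delta\le K\sqrt{\mathcal L}\,\big(\|M^\top u\|+w^{N-2}\big).$$
For small $\varepsilon_1$, this proves $s_{\min}(M)^2\mathcal L\ge1/K$. By (7),
$$\|A_N\|\le K\sqrt{\mathcal L}\,\|M^\top A_N\|\le K\sqrt{\mathcal L}\,\big(\sqrt{\mathcal L}+w^{N-2}\sqrt d\big)\le K(\mathcal L+\sqrt d).$$
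Together with (7), (12) and the bound $\|W_i-C_i\|^2\le KD$ for $i\ge2$, this proves (8). ∎

## Appendix D. Proof of Lemma 4

**Step 1: a lower bound.** Lemma 3 gives $w^{2N-2}\mathcal L\ge1/K$ when $w^{2N-4}\mathcal L\le\varepsilon_1$, and otherwise this bound is immediate. Since $\mathcal L\le\varepsilon_2$ at every iteration, $w$ is large and each $W_i-C_i$ is small. Hence $1\le w^2\le Km$.

Because $1-2\nu=2\nu(N-1)$, we obtain
$$\Psi_k^N\ge(\nu/2)^{N-1}\mathcal L\,m^{N-1}\ge1/K.\tag{14}$$
In particular $t_0^{-2\nu}\le K\omega$, so $t_0\ge1$ for small $\varepsilon_2$.

**Step 2: completing the square.** Let $s=t_{k-1}$. Lemma 1 and Taylor's formula for $(s+1)^{1-2\nu}$ and $(s+1)^{-2\nu}$ give
$$s^{2\nu-1}\Delta\Psi\le-D+\frac{2\nu(N-1)}s\tilde{\mathcal L}+\frac\nu{2s}\Delta m-\frac{\nu^2}{s^2}m+\frac m{s^3}.$$
Write $\tilde{\mathcal L}=E+(\tilde{\mathcal L}-E)$ and eliminate $2(N-1)E$ by (6). By (11), $\frac12\Delta m\le\mu\langle\Delta\theta,\theta\rangle+\frac12\Delta h$. The terms in $\Delta h$ cancel, and those in $\theta$ form a square:
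$$s^{2\nu-1}\Delta\Psi\le-\Gamma-\frac{\nu\rho}s\sum_{i\ge2}\langle H_i,Z_i\rangle+K\,\frac{\tilde{\mathcal L}-E+D+\sqrt{d\mathcal L}}s+\frac m{s^3}.$$
We have $d\ge\frac\rho2\sum_i\|H_i\|^2$, $h\ge\rho\sum_{i<N}\|Z_i\|^2$ and $\|Z_N\|\le K$. Therefore
$$\frac{\nu\rho}s\sum_{i\ge2}\|H_i\|\|Z_i\|\le\sum_{i\ge2}\Big(\frac\rho3\|H_i\|^2+\frac{3\nu^2\rho}{4s^2}\|Z_i\|^2\Big)\le\frac34\Gamma+\frac K{s^2}.$$
Young's inequality bounds the term in $\sqrt{d\mathcal L}$ by $\Gamma/8+K/s^2$. Thus
$$s^{2\nu-1}\Delta\Psi\le-\frac\Gamma8+K\Big(\frac{\tilde{\mathcal L}-E+D}s+\frac1{s^2}+\frac m{s^3}\Big).\tag{15}$$

**Step 3: induction.** Put $b=\Psi_0$ and suppose that $\Psi_{k-1}\le2b$. By Lemma 1, $\mathcal L_k\le2bs^{2\nu-1}$. Also $|\Delta\sqrt m|\le K\sqrt D\le K$, so (14) gives $m_k\le Kbs^{2\nu}$. Consequently,
$$w^{2N-4}\mathcal L+\frac{w^{2N-4}m}s\le Kb^{N-1}s^{-2\nu}\le K\omega.$$
So (8) applies when $\varepsilon_2$ is small. Using $D\le2\Gamma+2m/s^2$ and $m\ge1/K$, we get
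$$\frac{\tilde{\mathcal L}-E+D}s+\frac m{s^3}\le K\omega\Gamma+\frac{K(b^N+\omega)}{s^2}.$$
Since $b\ge1/K$, inequality (15) becomes, for small $\varepsilon_2$,
$$\Delta\Psi\le-\tfrac1{16}s^{1-2\nu}\Gamma+Kb^Ns^{-1-2\nu}.\tag{16}$$
The last terms sum to at most $Kb^Nt_0^{-2\nu}=K\omega b$. Hence $\Psi_k\le(1+K\omega)b\le2b$, which closes the induction. All claims follow from (14) and (16). ∎

## Appendix E. Proof of Theorem 5

Shift the index so that (E) holds at $k=0$. Lossy compression gives $\mathcal L_0>0$. Put $p=1+\|\mathcal P^0\|^2$ and $t_0=p/\mathcal L_0$. Then $m_0\le Kp$ and $\Psi_0\le Kpt_0^{-2\nu}$, so $\omega\le Kp^{N-1}/t_0\le K\varepsilon_0$. Lemma 4 therefore applies for small $\varepsilon_0$. Define $J^*$ by
$$\Psi_\infty=\tfrac N2(\mu\nu)^{1-2\nu}J^*.\tag{17}$$
This limit does not depend on $t_0$.

**Basic estimates.** Write $\lambda=\lambda_k=(k/\mu\nu)^\nu$ and $\ell=\lambda^{2-2N}$. Since $\Psi_k$ is bounded and $k^{1-2\nu}\Gamma_k\to0$, the whole sequence satisfies
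$$\tilde{\mathcal L}=\mathcal O(\ell),\qquad \|\mathcal P\|+\sqrt m=\mathcal O(\lambda),\qquad D=o(\ell).\tag{18}$$
Lemma 4 also gives $\sum_k\lambda^{4N-2}\Gamma_k/k<\infty$. By Kronecker's lemma, the nonnegative sequence $\lambda^{4N-2}\Gamma_k$ tends to zero in Cesàro mean. It therefore tends to zero along a set $\mathcal I$ of density one. Along $\mathcal I$,
$$\mu\Delta\theta=\lambda^{-2N}(\theta+o(\lambda)),\qquad \sqrt d=o(\ell/\lambda),\qquad \sqrt h=o(\lambda),\tag{19}$$
and hence, by (8),
$$A_N=\mathcal O(\ell),\qquad \tilde{\mathcal L}-E=o(\ell).\tag{20}$$

**Asymptotics.** Inserting (19) and (20) into (6) gives $\lambda^{-2}\|\theta\|^2=2(N-1)\mathcal L/\ell+o(1)$ along $\mathcal I$. On the same set, (17) reads
$$\mathcal L/\ell+\tfrac12\lambda^{-2}\|\theta\|^2\to\tfrac N2J^*.$$
Thus $\mathcal L/\ell\to J^*/2$ and $\lambda^{-2}\|\theta\|^2\to(N-1)J^*$ along $\mathcal I$.

Every large $k$ lies between elements $k'\le k''$ of $\mathcal I$ with $k''-k'=o(k)$. The sequence $\mathcal L$ is monotone, and Lemma 1 gives $\|\theta^k-\theta^{k'}\|^2\le(k-k')\tilde{\mathcal L}_{k'}/\mu=o(\lambda^2)$. Both limits therefore hold along the whole sequence.

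**Residual.** For $i\ge2$, (18) gives $V_i-C_iV_{i-1}=\mathcal O(\sqrt{\mathcal L}+\lambda\sqrt D)=o(\lambda^{2-N})$. Since $V_N\to Y$, the whole sequence satisfies
$$R_k=C_N\cdots C_2\,\Theta+o(1).\tag{21}$$
By (1), (13) and the AM–GM inequality,
$$\phi(C_N\cdots C_2\Theta)^N\le\Big(\frac{\|\theta\|^2}{N-1}\Big)^{N-1}2\kappa\mathcal L\to\kappa(J^*)^N.\tag{22}$$
So $R_k$ is bounded. Uniform continuity of $\phi$ on bounded sets completes the proof. ∎

## Appendix F. Proof of Proposition 6

Constants may now depend on the matrices $W_i^\circ$, but not on $z$. Initially $\tilde{\mathcal L}$ and $h$ are at most $K$. By Lemma 1, the quantities $\tilde{\mathcal L}$, $D$, $\|A_N\|$ and $\|Z_N\|$ remain at most $K$. Let $k_1=\lceil z^{2N-2}\rceil$ and $\Lambda_k=\sum_{j=1}^k\sqrt{D_j}$. Then $\|\mathcal P^k-\mathcal P^0\|\le K\Lambda_k$.

Suppose that $1\le k\le k_1$ and $\Lambda_k\le\sqrt z$. For large $z$, all iterates up to $k$ have $w\le Kz$ and $s_{\min}(M)\ge z^{N-1}/K$. By (7), they satisfy $\|A_N\|\le K(z^{1-N}\sqrt{\mathcal L}+\sqrt d)$. Combining (7) with (5) for $i=N$ gives
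$$2\tilde{\mathcal L}+\frac12\Delta\sum_{0\le j<N}h^{(j)}\le K(\|A_N\|+\sqrt D)\le\tilde{\mathcal L}+K(z^{2-2N}+\sqrt D).$$
Summing over the iterations, we get $\sum_{j=0}^k\tilde{\mathcal L}_j\le K(1+\Lambda_k)$. The Cauchy–Schwarz inequality and Lemma 1 give
$$\Lambda_k^2\le(1+\log k)\sum_{j=1}^kjD_j\le(1+\log k)\sum_{j=0}^{k}\tilde{\mathcal L}_j.$$
Hence $\Lambda_k\le K\log z$.

Since $\Lambda_0=0$ and the increments of $\Lambda$ are bounded, induction shows that $\Lambda_k\le K\log z$ for all $k\le k_1$ when $z$ is large. By monotonicity, $\mathcal L_{k_1}\le Kz^{2-2N}\log z$, while $\|\mathcal P^{k_1}\|\le Kz$. The left side of (E) at $k_1$ is thus at most $Kz^{-2}\log z$. ∎

## Appendix G. Proof of Theorem 7

### G.1 Critical Points

The sequence $F_k$ is bounded because $R_k=Y-F_kX$ is bounded and $X$ has full row rank. We work along the set $\mathcal I$ of Appendix E and use two consequences of (18)–(20):

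- The product of an $\mathcal O(\sqrt d)$ term with any of $V_i,Z_i,W_i,C_i$ is $o(\ell)$.
- For $i\ge2$, the matrices $A_i$ and $V_i-Z_i$ are $o(\sqrt\ell)$.

Since $a=1$, conditions (2) and (3) give
$$B_i=A_i+\mathcal O(\sqrt d),\qquad A_i=W_{i+1}^\top A_{i+1}+\mathcal O(\sqrt d)\qquad(1\le i<N).\tag{23}$$
Any subsequence of $\mathcal I$ has a further subsequence along which
$$F_k\to F,\qquad A_N/\ell\to\Xi,\qquad W_i/\lambda\to\bar W_i\quad(i\ge2).$$
Then $C_i/\lambda\to\bar W_i$ as well. By Lemma 3, $\bar M=\bar W_N\cdots\bar W_2$ has full row rank, and $A_1/\sqrt\ell\to\bar M^\top\Xi$. Put $R=Y-FX$.

**The residual.** By (4) and (23),
$$\Theta=B_1/\gamma+A_1/\rho+(W_1-C_1)X=A_1Q+\mathcal O(\sqrt d).$$
Passing to the limit in (21) gives
$$R=\bar M\bar M^\top\Xi Q.\tag{24}$$

**The first layer.** The set $\mathcal C$ is invariant under left and right multiplication by square matrices. Hence $\Omega_1C_1^\top=0$ and $C_1^\top\Omega_1=0$, where $\Omega_1=A_1X^\top+\mathcal O(\sqrt d)$. The first relation gives $\Omega_1F_k^\top=0$. Dividing by $\sqrt\ell$ and using the injectivity of $\bar M^\top$, we obtain
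$$\Xi X^\top F^\top=0.\tag{25}$$

The second relation gives $C_1^\top A_1X^\top=o(\ell)$. By (23),
$$V_i^\top A_i=Z_{i+1}^\top A_{i+1}+o(\ell)=V_{i+1}^\top A_{i+1}+o(\ell)\qquad(1\le i<N),$$
so $V_1^\top A_1/\ell\to Y^\top\Xi$. By (24), $\Theta^\top A_1/\ell\to R^\top\Xi$. Subtracting, we get $X^\top C_1^\top A_1/\ell\to X^\top F^\top\Xi$. Multiply on the right by $X^\top$ and use the injectivity of $X^\top$:
$$F^\top\Xi X^\top=0.\tag{26}$$

**The upper layers.** For $i\ge2$, multiply (4) on the right by $W_i^\top$:
$$\mu\Delta C_iW_i^\top=(A_i+\rho H_i)(Z_i-H_i)^\top=A_iZ_i^\top+o(\ell).$$
By (19), $A_iZ_i^\top/\ell\to P_i:=\bar W_i\bar W_i^\top$. In particular, (25) gives $P_N=\Xi Y^\top=\Xi R^\top$.

For $2\le i<N$, replacing $Z_i$ by $V_i$ and then using (23) gives
$$A_iZ_i^\top W_{i+1}^\top=A_iZ_{i+1}^\top+o(\lambda\ell)=W_{i+1}^\top A_{i+1}Z_{i+1}^\top+o(\lambda\ell).$$
Thus $P_i\bar W_{i+1}^\top=\bar W_{i+1}^\top P_{i+1}$, and so $\bar W_{i+1}P_i^{\,j}\bar W_{i+1}^\top=P_{i+1}^{\,j+1}$ for all $j\ge1$. By induction, $\bar M\bar M^\top=P_N^{N-1}$. In particular, $P_N\succ0$.

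**Identification.** Equation (24) now reads $\Xi=P_N^{1-N}RQ^{-1}$. Together with $P_N=\Xi R^\top$, it gives $P_N^N=T(F)$. Therefore
$$\Xi X^\top=T(F)^{1/N-1}RQ^{-1}X^\top=-\tfrac N2\nabla J(F).$$
By (25) and (26), $F$ is critical. Finally, $2E=\langle A_1,A_1Q\rangle+o(\ell)$, so
$$J^*=\lim 2E/\ell=\langle\Xi,R\rangle=\operatorname{tr}P_N=J(F).$$
The subsequence was arbitrary, so part 1 follows.

### G.2 The Whole Sequence

For fixed $V_1$ and $C_1$, the function $E$ is a strictly convex quadratic in $(U_1,W_1)$. It is minimized at $W_1=C_1+\Theta Q^{-1}X^\top/\tau$ and $U_1=W_1X+\Theta Q^{-1}/\rho$. Hence
$$\min_{U_1,W_1}2E=\|\Theta Q^{-1/2}\|^2.\tag{27}$$
Repeating (22) with $\Theta Q^{-1/2}$ in place of $\Theta$ gives $\limsup_kJ(F_k)\le J^*$. Equality follows from part 1. By (18) and (21), $\Delta R_k=\mathcal O(\lambda^{N-1}\sqrt D)+o(1)\to0$, so $\Delta F_k\to0$.

Let $F$ be an accumulation point along $\mathcal I$ that is a strict local minimizer. For small $\epsilon>0$, the minimum of $J$ over the compact shell
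$$\{F':\operatorname{rank}F'\le r,\ \epsilon\le\|F'-F\|\le2\epsilon\}$$
exceeds $J^*$. For large $k$, the sequence can neither enter this shell nor jump across it. It visits the inner ball infinitely often, so it eventually stays there. This proves part 2.

### G.3 Global Minimizers

The function $J$ is coercive, so it has a minimizer $F^*$ on $\{\operatorname{rank}\le r\}$. A smooth semialgebraic function on a smooth semialgebraic manifold has finitely many critical values (the semialgebraic Sard theorem; Bochnak et al., 1998, Chapter 9). Applying this to each rank, choose $\epsilon>0$ so that no critical value lies in $(J(F^*),J(F^*)+\epsilon]$.

Let $G=T(F^*)^\nu$. Use the first $n_N$ units of each hidden layer, set all other entries to zero, and put
$$C_1=(zG)^{1-N}F^*,\qquad V_i=(zG)^{i-N}Y\quad(i\ge1),\qquad W_i=C_i=zG,\quad U_i=V_i\quad(i\ge2).$$
Choose $U_1$ and $W_1$ as in (27). Then
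$$2\tilde{\mathcal L}_0=z^{2-2N}J(F^*),\qquad \|\theta\|^2=(N-1)z^2J(F^*),\qquad h=\mathcal O(1).$$
Take $t_0=\mu\nu z^{2N}$. As $z\to\infty$, we have $\Psi_0\to\frac N2(\mu\nu)^{1-2\nu}J(F^*)$, while $\mathcal L_0$, $\omega$ and the left side of (E) tend to zero.

These quantities are continuous in the starting point. Fix a large $z$. By Lemma 4 and (17), all nearby feasible starting points satisfy (E) and give $J^*\le J(F^*)+\epsilon$. Since $J^*$ is a critical value, it equals $J(F^*)$. Part 2 then gives $J(F_k)\to J(F^*)$. ∎

## Appendix H. Proof of Theorem 8

**Part 1.** Work along $\mathcal I$, where $\sqrt d=o(\lambda^{-3})$, and put $\Xi=\lambda^2(A_2+\rho H_2)$. This matrix is bounded by (20). The first condition in (10) holds in the limit because $Z_2\to Y$. By (4) and (19),
$$W_2/\lambda=\lambda^3\mu\Delta C_2+o(1)=\Xi(\lambda V_1^-)^\top+o(1)=\Xi(\lambda V_1)^\top+o(1).$$
By (2), $\lambda B_1=(W_2/\lambda)^\top\Xi+o(1)$.

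The remaining conditions follow from (3) and (4) for $i=1$, multiplied by $\lambda$. Subgradients of $\sigma$ and normals to $\mathcal C$ are preserved by positive scaling. The objective in (9) equals $\frac12\lambda^{-2}\|W_2\|^2+\lambda^2E$, which tends to $J^*$ by Theorem 5 and (20).

**Part 2.** By lossy compression, $R^\circ$ has full row rank. Let $G=(\gamma R^\circ R^{\circ\top})^{1/4}$. Start from the given network, with $W_i=C_i$ and a forward pass. On the $n_2$ idle units, replace the outgoing weights in $W_2=C_2$ by $zG$ and the rows of $V_1$ by $(zG)^{-1}R^\circ$. Set $U_2=V_2=Y$. Then $W_2V_1=Y$, and
$$2\tilde{\mathcal L}_0=z^{-2}\sqrt\gamma\|R^\circ\|_*,\qquad \|\theta\|^2=z^2\sqrt\gamma\|R^\circ\|_*+\mathcal O(1),\qquad h=\mathcal O(1).$$
Take $t_0=\mu\nu z^4$ with $z$ large. As in Appendix G.3, all nearby feasible starting points satisfy (E) and give $J^*\le\sqrt\gamma\|R^\circ\|_*+\epsilon/\sqrt\kappa$. The last bound of Theorem 5 completes the proof. ∎
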